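# SHARP BOUNDS ON STRONG BCQ TEST SETS FOR CONVEX GENERALIZED EQUATIONS WITH WELL-CONDITIONED POLYHEDRAL SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that the modulus of global metric subregularity of a convex generalized equation is the supremum of its strong BCQ constants over a recession core of the solution set. We ask how many points are needed, in the worst case, if the modulus is wanted only within a factor $\kappa>1$. The solution set is assumed to be a polyhedron with $m$ inequalities, each of whose tangent cones contains a unit ball with center of norm less than a fixed $R>\kappa$. In an infinite dimensional Hilbert space the number of points has exact order $m^{\lceil (R^2-1)/(\kappa^2-1)\rceil}$. In any infinite dimensional Banach space the exponent is a Helly number of cones. It is never smaller than in Hilbert space, and it is finite if and only if the dual space has nontrivial type. In Euclidean space of dimension $n\ge2$ with $R\ge\kappa n$, the order is $m^{\lfloor n/2\rfloor}$, the same as for the full list of generalized extreme points. The lower bounds also hold for adaptive randomized tests. For explicit linear systems in Euclidean spaces we obtain an approximation algorithm whose exponent is optimal up to a constant factor, assuming the Gap Exponential Time Hypothesis.

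**Key words.** *metric subregularity, strong BCQ, recession core, Hoffman modulus, Helly number, Rademacher type*

**AMS subject classifications.** *90C31, 90C25, 49J52, 46B07, 52A35*

## 1. Introduction

Given real Banach spaces $X$ and $Y$, a closed convex multifunction $F:X\to2^Y$, a closed convex set $A\subset X$ and a point $b\in Y$, consider the problem

$$b\in F(x),\qquad x\in A.\tag{GEC}$$

Its solution set $S$ is always assumed nonempty. Its residual is $\varphi(x):=d(b,F(x))+d(x,A)$, and its modulus of global metric subregularity is

$$\tau:=\inf\{t>0:\ d(x,S)\le t\varphi(x)\ \ \forall x\in X\}.$$

For linear inequalities this is the best constant in Hoffman's error bound [6] at the given right-hand side. The strong BCQ constant $\gamma(u)$ at $u\in S$ is the infimum of all $t>0$ such that

$$N(S,u)\cap B_{X^*}\subset t\big(D^*F(u,b)(B_{Y^*})+N(A,u)\cap B_{X^*}\big).$$

Here $N$ denotes the normal cone, $D^*F$ the coderivative and $B_{X^*}$ the closed unit ball (see [18], and [7] for a single inequality).

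Zheng and Ng [18] call $C\subset S$ a recession core if $S=\mathrm{co}(C)+S^\infty$, where $S^\infty$ is the recession cone. By their Theorem 5.1,

$$\tau=\sup_{c\in C}\gamma(c)\quad\text{for every recession core }C.\tag{1.1}$$

They also showed that polyhedra have finite recession cores, and they described one in $\mathbb R^n$, the set of generalized extreme points. Camacho, Cánovas and Parra [4] obtained a formula of the same kind for locally polyhedral linear systems. These formulas can involve exponentially many points, so one would like to know how far the list can be shortened if some loss in the constant is accepted.

For $\kappa\ge1$, call a nonempty set $C\subset S$ a *$\kappa$-test set* of $S$ if

$$\tau\le\kappa\sup_{c\in C}\gamma(c)\quad\text{for every (GEC) with solution set }S.$$

Call a polyhedron $S$ *$R$-conditioned* if each tangent cone $T(S,u)$ contains a closed ball of radius $1$ whose center has norm less than $R$. Every polyhedron with nonempty interior is $R$-conditioned for some $R$. Let $\mathcal N_X(m,R,\kappa)$ be the least integer $N$ such that every $R$-conditioned polyhedron in $X$ with at most $m$ inequalities has a $\kappa$-test set of at most $N$ points. We know of no earlier lower bound for this number, and of no upper bound beyond what (1.1) gives.

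In Section 3, we prove that in every infinite dimensional space the growth exponent of $\mathcal N_X$ in $m$ equals a Helly number of polyhedral cones. The main step turns one cone into a polyhedron carrying many convex inequalities, each with a large modulus that can be detected from very few points. The polyhedron is built on the classical product of polygons. The use of exterior points that are seen from little of the boundary is akin to the hidden sets of Banakh and Hetman [2].

In Section 4, we evaluate the exponent for fixed $1<\kappa<R$. For an infinite dimensional Hilbert space,

$$\mathcal N_X(m,R,\kappa)\asymp m^{\lceil\theta\rceil},\qquad \theta:=\frac{R^2-1}{\kappa^2-1},\tag{1.2}$$

where $\asymp$ means equality up to positive factors independent of $m$. By contrast, recession cores in the same class of polyhedra may need $2^{\lfloor m/3\rfloor}$ points. In $\ell^1$ or $C[0,1]$ no polynomial bound holds for any $\kappa<R$, although $m$ points suffice for $\kappa=R$. In Euclidean $\mathbb R^n$, $n\ge2$, we find the exponent exactly when $n$ or $R$ is large, and only within a factor $2$ otherwise.

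The tools of Section 4 are known: Maurey's sampling argument [16], flat simplices and the Maurey–Pisier theorem [10]. Adiprasito, Bárány, Mustafa and Terpai [1] used sampling and regular simplices for dimension-free Carathéodory and Helly theorems, and noted that flat simplices obstruct a conical version. Ivanov [8] and Ivanov and Kadets [9] related dimension-free Helly theorems to the type of $X^*$. Our estimates of the Helly number are conical counterparts of these results.

Algorithms and complexity for Hoffman constants have been studied in [14, 15, 17]. In Section 5, we treat explicit linear systems with $R$-conditioned solution sets in Euclidean spaces. We show that $\theta$ also governs the cost of approximating $\tau$ by any method. The lower bound there is conditional on a complexity hypothesis.

## 2. Preliminaries

For a nonempty closed convex set $S$ with support function $\sigma_S$, and for $u\in S$, write $d_S(x):=d(x,S)$ and $d_u(x):=d(x,u+T(S,u))$. Then $d_u\le d_S$, and separation gives

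$$d_S(x)=\sup_{x^*\in B_{X^*}}\big(\langle x^*,x\rangle-\sigma_S(x^*)\big),\qquad d_u(x)=\sup_{x^*\in N(S,u)\cap B_{X^*}}\langle x^*,x-u\rangle.\tag{2.1}$$

LEMMA 2.1. *For every (GEC) and every $u\in S$,*

$$\gamma(u)=\inf\{t>0:\ d_u(x)\le t\varphi(x)\ \ \forall x\in X\}.$$

*Proof.* With "all $x$ close to $u$" in place of "all $x\in X$", this is part of [18, Theorem 3.3]. The two versions agree. Indeed, for $0<s<1$ we have $d_u(u+s(x-u))=s\,d_u(x)$, while convexity gives $\varphi(u+s(x-u))\le s\varphi(x)$. ∎

For a continuous convex function $f\ge0$, we regard the inequality $f(x)\le0$ as the (GEC) with $F(x)=[f(x),+\infty)$, $b=0$ and $A=X$. Its residual is $f$. We write $\tau(f)$ and $\gamma(f;u)$ for its constants.

LEMMA 2.2. *Let $S$ be a nonempty closed convex set, let $\bar x\notin S$, and let $0<\varepsilon\le d_S(\bar x)$. There is a $1$-Lipschitz convex function $f$ with zero set $S$ such that $0\le f\le d_S$ and*

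*(i) $\tau(f)=d_S(\bar x)/\varepsilon$;*

*(ii) if $u\in S$ and $d_u(\bar x)\le\varepsilon$, then $d_u\le f$ and $\gamma(f;u)=\gamma(d_S;u)\le1$.*

*Proof.* Let $D$ consist of all $x^*\in B_{X^*}$ such that $\sigma_S(x^*)<\infty$ and $\langle x^*,\bar x\rangle-\sigma_S(x^*)\le\varepsilon$. Put

$$f(x):=\sup_{x^*\in D}\big(\langle x^*,x\rangle-\sigma_S(x^*)\big).$$

This function is convex and $1$-Lipschitz, and $0\le f\le d_S$ because $0\in D\subset B_{X^*}$. Set $s:=\varepsilon/d_S(\bar x)$. If $x^*\in B_{X^*}$ and $\sigma_S(x^*)<\infty$, then $sx^*\in D$. Hence $f\ge s\,d_S$, so the zero set of $f$ is $S$ and $\tau(f)\le1/s$. Since $f(\bar x)\le\varepsilon$, (i) follows.

If $d_u(\bar x)\le\varepsilon$, then $N(S,u)\cap B_{X^*}\subset D$ by (2.1). Thus

$$d_u\le f\le d_S\le\|\cdot-u\|.$$

By Lemma 2.1 and (2.1), both constants in (ii) equal $1$ if $N(S,u)\ne\{0\}$, and both equal $0$ otherwise. ∎

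PROPOSITION 2.1. *A nonempty set $C\subset S$ is a $\kappa$-test set if and only if $d_S\le\kappa\sup_{c\in C}d_c$.*

*Proof.* Sufficiency follows from Lemma 2.1. If the inequality fails at $\bar x$, choose $\varepsilon$ strictly between $\sup_{c\in C}d_c(\bar x)$ and $d_S(\bar x)/\kappa$. Lemma 2.2 then gives $f$ with $\tau(f)>\kappa$ and $\gamma(f;c)\le1$ on $C$. ∎

From now on $S$ is a nonempty polyhedron

$$S=\{x\in X:\ \langle a_i,x\rangle\le\beta_i,\ i=1,\dots,m\},\qquad a_i\in X^*\setminus\{0\},\quad m\ge1.\tag{2.2}$$

Let $I(u)$ be the set of indices active at $u\in S$. Then

$$u+T(S,u)=\{x:\ \langle a_i,x\rangle\le\beta_i,\ i\in I(u)\}.\tag{2.3}$$

LEMMA 2.3. *(i) For every $x\in X$ there is $u\in S$ with $d_S(x)=d_u(x)$.*

*(ii) If $C$ is a recession core and $u\in S$, then $I(u)\subset I(c)$ for some $c\in C$.*

*Proof.* (i) The set $S$ is a recession core of itself. So $d_S=\sup_{u\in S}d_u$ by (1.1) and Proposition 2.1. By (2.3), only finitely many different functions $d_u$ occur.

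(ii) Write $u=\sum_jt_jc_j+y$ with $c_j\in C$, $t_j>0$, $\sum_jt_j=1$ and $y\in S^\infty$. Since $\langle a_i,y\rangle\le0$ for all $i$, every index active at $u$ is active at each $c_j$. ∎

Call a nonempty finite family $(a_i)_{i\in I}$ in $X^*$ *$R$-admissible* if there is $e\in X$ such that

$$\|e\|<R\quad\text{and}\quad\langle a_i,e\rangle>\|a_i\|\ \ \forall i\in I.\tag{2.4}$$

A functional $a$ is nonpositive on $-e+B_X$ exactly when $\langle a,e\rangle\ge\|a\|$, and $e$ can be slightly enlarged. Hence $S$ is $R$-conditioned if and only if all its nonempty active families are $R$-admissible.

In particular, $S$ is $R$-conditioned if it contains a ball $x_0+rB_X$ and has a recession core in the open ball with center $x_0$ and radius $Rr$. To see this, apply Lemma 2.3(ii) and consider $(c-x_0)/r$.

For an $R$-admissible family and $J\subset I$, put $K_J:=\{x:\langle a_i,x\rangle\le0,\ i\in J\}$, with $K_\emptyset=X$. By (2.4), $0\notin\mathrm{co}\{a_i:i\in I\}$. Farkas' lemma and (2.1) therefore give, for $J\neq\emptyset$,

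$$d(x,K_J)=\max\Big\{\frac{\langle u^*,x\rangle_+}{\|u^*\|}:\ u^*\in\mathrm{co}\{a_i:i\in J\}\Big\}.\tag{2.5}$$

In particular, $d(x,K_J)$ depends continuously on the admissible family.

## 3. Test sets and Helly numbers of cones

In this section $R>1$ and $\kappa\ge1$ are fixed. Let $h=h_X(R,\kappa)$ be the least positive integer $k$ such that

$$d(x,K_I)\le\kappa\max_{J\subset I,\ |J|\le k}d(x,K_J)$$

for all $R$-admissible families $(a_i)_{i\in I}$ and all $x\in X$. If there is no such integer, put $h=\infty$.

Call an $R$-admissible family *$k$-critical* if some $\bar x\in X$ satisfies

$$d(\bar x,K_I)>\kappa\max_{J\subset I,\ |J|<k}d(\bar x,K_J).\tag{3.1}$$

Such a family has at least $k$ members. A single nonzero functional is $1$-critical. Thus a $k$-critical family exists if and only if $k\le h$.

THEOREM 3.1. *Suppose that $h<\infty$ and that the polyhedron (2.2) is $R$-conditioned. Then every recession core of $S$ contains a $\kappa$-test set of at most $m^h$ points.*

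*Proof.* Consider the nonempty sets $J$ with $|J|\le h$ that are contained in some $I(u)$. There are at most $m^h$ of them. For each one, Lemma 2.3(ii) gives a point $c_J$ of the core with $J\subset I(c_J)$.

Let $x\notin S$, and choose $u$ with $d_S(x)=d_u(x)=d(x-u,K_{I(u)})$. By the definition of $h$, there is a nonempty $J\subset I(u)$ with $|J|\le h$ and $d_S(x)\le\kappa\,d(x,u+K_J)$. By (2.3), $u+K_J$ contains $c_J+T(S,c_J)$. Hence $d_S(x)\le\kappa\,d_{c_J}(x)$, and Proposition 2.1 applies. ∎

The next theorem supplies the matching examples.

THEOREM 3.2. *Suppose that $X^*$ contains a $k$-critical family with $L$ members and that $\dim X\ge2L$. Let $M\ge2$ be an integer, and put*

$$W:=\{1,\dots,M\}^L,\qquad\pi:=\binom Lk\Big(\frac2M\Big)^k.$$

*Then there are an $R$-conditioned polyhedron $S$ with $LM$ inequalities and $1$-Lipschitz convex functions $f_w$, $w\in W$, with the following properties.*

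*(i) Each $f_w$ has zero set $S$, satisfies $0\le f_w\le d_S$, and has $\tau(f_w)>\kappa$.*

*(ii) For each $u\in S$, the relations*

$$d_u\le f_w\quad\text{and}\quad\gamma(f_w;u)=\gamma(d_S;u)\le1\tag{3.2}$$

*hold for all $w\in W$ except a proportion at most $\pi$.*

*Proof.* Let $I=\{1,\dots,L\}$, and let $(a_i)_{i\in I}$, $e$ and $\bar x$ satisfy (2.4) and (3.1). By continuity there are $\varepsilon,\eta>0$ such that every family $(a_i')$ with $\max_i\|a_i'-a_i\|<\eta$ satisfies (2.4) with the same $e$, and its cones $K'_J$ satisfy

$$\max_{|J|<k}d(\bar x,K'_J)<\varepsilon,\qquad d(\bar x,K'_I)>\kappa\varepsilon.\tag{3.3}$$

We first construct $S$. Since $\dim X\ge2L$, there are linearly independent functionals $\bar a_1,\dots,\bar a_L,g_1,\dots,g_L$ with $\|\bar a_i-a_i\|<\eta/2$ and $\|g_i\|<\eta/(4M)$. Put $a_{ij}:=\bar a_i+2jg_i$ and

$$S:=\{x:\ \langle a_{ij},x\rangle\le j^2,\ \ 1\le i\le L,\ 1\le j\le M\}.$$

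Then $0\in S$ and $\|a_{ij}-a_i\|<\eta$. All the $a_{ij}$ therefore satisfy (2.4) with the vector $e$, so $S$ is $R$-conditioned. Writing $s=\langle\bar a_i,x\rangle$ and $t=\langle g_i,x\rangle$, we have

$$\langle a_{ij},x\rangle-j^2=s+t^2-(j-t)^2.\tag{3.4}$$

Consequently, for each $i$, at most two of the constraints $(i,j)$ are active at any one point.

Next fix $w\in W$. By linear independence there is $z_w\in X$ with $\langle g_i,z_w\rangle=w_i$ and $\langle\bar a_i,z_w\rangle=-w_i^2$ for all $i$. By (3.4), the constraints $(i,w_i)$ are active at $z_w$, and all the others hold there with slack at least $1$.

Let $K^w_J$ be the cones of the family $(a_{iw_i})_{i\in I}$. This family satisfies (3.3). So for each $J$ with $|J|<k$ we can choose $y_J\in K_J^w$ with $\|\bar x-y_J\|<\varepsilon$. Take $\lambda>0$ so small that $\lambda\langle a_{ij},y_J\rangle\le1$ for all $i,j,J$, and put $x_w:=z_w+\lambda\bar x$. Since $S\subset z_w+K_I^w$,

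$$d_S(x_w)\ge\lambda\,d(\bar x,K_I^w)>\kappa\lambda\varepsilon.$$

Let $f_w$ be the function of Lemma 2.2 for the point $x_w$ and the number $\lambda\varepsilon$. Then (i) holds.

Now let $u\in S$, and put

$$J=J(u,w):=\{i:\ (i,w_i)\text{ is active at }u\}.$$

Suppose that $|J|<k$. The point $z_w+\lambda y_J$ satisfies the constraints $(i,w_i)$ with $i\in J$, because $y_J\in K_J^w$. By the choice of $\lambda$, it also satisfies every constraint $(i,j)$ with $j\ne w_i$. It thus satisfies all constraints active at $u$, and so it lies in $u+T(S,u)$. It follows that

$$d_u(x_w)\le\lambda\|\bar x-y_J\|<\lambda\varepsilon,$$

and Lemma 2.2(ii) gives (3.2).

Finally, fix $u$ and let $w$ be uniformly distributed in $W$. The events $i\in J(u,w)$ are independent, and each has probability at most $2/M$. Summing over the $k$-element subsets of $I$ shows that $|J(u,w)|\ge k$ has probability at most $\pi$. This proves (ii). ∎

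The same examples defeat more flexible methods. A *procedure with $Q$ queries* is told $S$ and may ask at most $Q$ times for a value $\gamma(u)$, $u\in S$, or $\varphi(x)$, $x\in X$. Each query may depend on earlier answers and on random choices.

COROLLARY 3.1. *Let $S$ and $\pi$ be as in Theorem 3.2.*

*(i) Every $\kappa$-test set of $S$ has at least $1/\pi$ points.*

*(ii) Suppose that a procedure with $Q$ queries distinguishes $\tau\le1$ from $\tau>\kappa$, with probability at least $2/3$, for every (GEC) with solution set $S$ that satisfies one of these two conditions. Then $Q\ge1/(3\pi)$.*

*Proof.* (i) If $|C|<1/\pi$, some $w$ satisfies (3.2) at every point of $C$. Since $\tau(f_w)>\kappa$, $C$ is not a $\kappa$-test set.

(ii) To each $x$ attach, by Lemma 2.3(i), a point $u$ with $d_S(x)=d_u(x)$. If (3.2) holds at this $u$, then $f_w(x)=d_S(x)$. So a query of either kind has the same answer for $f_w$ as for $d_S$, except for a proportion at most $\pi$ of the $w$.

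Fix the random choices and run the procedure on $d_S$. The run on $f_w$ is identical, except for a proportion at most $Q\pi$ of the $w$. Now $\tau(d_S)=1$ and $\tau(f_w)>\kappa$. Averaging the probability of the answer "$\tau\le1$" over $w$ and over the random choices gives $2/3\le1/3+Q\pi$. ∎

Taking $M=\lfloor m/L\rfloor$, we obtain under the assumptions of Theorem 3.2 that

$$\mathcal N_X(m,R,\kappa)\ge\binom Lk^{-1}\Big(\frac{\lfloor m/L\rfloor}2\Big)^k\qquad(m\ge2L).\tag{3.5}$$

THEOREM 3.3. *Let $X$ be infinite dimensional. If $h<\infty$, then $\mathcal N_X(m,R,\kappa)\asymp m^h$. If $h=\infty$, then $\mathcal N_X(m,R,\kappa)/m^k\to\infty$ as $m\to\infty$, for every $k$.*

*Proof.* The upper bound is Theorem 3.1. For every integer $1\le k\le h$ there is a $k$-critical family, whose size $L$ does not depend on $m$. Apply (3.5). ∎

*Remark 3.1.* For polyhedral $S$, the local modulus of metric subregularity at $u$ equals $\gamma(u)$ [18, Theorem 3.2 and Remark 3.2]. Hence the lower bounds also apply to tests by local moduli.

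*Remark 3.2.* In finite dimensions the examples can be made polytopes lying between concentric balls whose radii have ratio less than $R$. Note that $1<\|e\|<R$. Choose a polytope $P$ that contains $\|e\|B_X$ in its interior and lies in the open ball of radius $R$ about $0$. Replace $S$ by $S\cap\rho(P-e)$, which contains $-\rho e+\rho B_X$. For large $\rho$, all the points $z_w$ and $z_w+\lambda y_J$ satisfy the new constraints, so the proof is unchanged. The number of new constraints does not depend on $M$.

*Remark 3.3.* Recession cores obey no bound like that of Theorem 3.1. Let $X$ be infinite dimensional, and carry out the construction with $a_1=\dots=a_L\neq0$, $k=1$ and $M=3$. In (3.4) choose, separately for each $i$, $t\in\{3/2,5/2\}$ and $s=1/4-t^2$. This gives $2^L$ different maximal active sets. By Lemma 2.3(ii), every recession core of this $R$-conditioned polyhedron with $3L$ inequalities has at least $2^L$ points.

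## 4. The exponent in Hilbert and Banach spaces

A Banach space $Z$ has type $p\in[1,2]$ with constant $T$ if

$$\mathbb E\Big\|\sum_j\epsilon_jz_j\Big\|^p\le T^p\sum_j\|z_j\|^p$$

for all finite families $(z_j)$, where the $\epsilon_j$ are independent uniform signs. Let $p(Z)$ be the supremum of such $p$. The type is nontrivial if $p(Z)>1$.

We use the theorems of Dvoretzky and of Maurey and Pisier in the following form (see [10, 12]). If $Z$ is infinite dimensional and $p=2$ or $p=p(Z)$, then $Z$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell_p^n$ for every $n$ and every $\varepsilon>0$.

Our first lemma is Maurey's estimate [16].

LEMMA 4.1. *Let $\xi_1,\dots,\xi_k$ be independent, identically distributed and finitely valued in $B_{X^*}$, with expectation $u^*$, where $\|u^*\|\ge1/R$. Put $\xi:=(\xi_1+\dots+\xi_k)/k$. If $X$ is a Hilbert space, then*

$$\mathbb E\|\xi\|\le\Big(1+\frac{R^2-1}k\Big)^{1/2}\|u^*\|.$$

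*If $X^*$ has type $p$ with constant $T$, then $\mathbb E\|\xi\|\le(1+2TRk^{1/p-1})\|u^*\|$.*

*Proof.* In the first case, $\mathbb E\|\xi\|^2\le\|u^*\|^2+(1-\|u^*\|^2)/k$. In the second, symmetrization gives

$$\mathbb E\|\xi-u^*\|\le\frac2k\,\mathbb E\Big\|\sum_j\epsilon_j\xi_j\Big\|\le2Tk^{1/p-1}.$$

In both cases, conclude by using $1\le R\|u^*\|$. ∎

For $1\le j\le L$ and $1\le p\le2$, put

$$\Delta_j:=j\Big(\frac1j-\frac1L\Big)^p+\frac{L-j}{L^p}.$$

LEMMA 4.2. *Let $1<\kappa<R$ and $2\le k\le L$, and suppose that*

$$\frac{\Delta_1}{\Delta_{k-1}}<\frac{R^p-1}{\kappa^p-1}.\tag{4.1}$$

*Then there are an $L$-dimensional subspace $E$ of $\ell_p^{L+1}$ and $\varepsilon>0$ with the following property. If $X^*$ contains a $(1+\varepsilon)$-isomorphic copy of $E$, then it contains a $k$-critical family with $L$ members.*

*Proof.* For linearly independent $a_1,\dots,a_L$, write $\mu_J:=d(0,\mathrm{co}\{a_i:i\in J\})$ and $\mu:=\mu_I$, where $I=\{1,\dots,L\}$. We claim that such a family in $X^*$ is $k$-critical whenever

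$$\max_i\|a_i\|<R\mu\quad\text{and}\quad\mu_J>\kappa\mu\ \text{ for }|J|=k-1.\tag{4.2}$$

Choose $\bar x$ with $\langle a_i,\bar x\rangle=1$ for all $i$. Formula (2.5) requires only that $0\notin\mathrm{co}\{a_i\}$, and it gives $d(\bar x,K_J)=1/\mu_J$. Since this distance increases with $J$, (3.1) holds. Moreover, there are $y\in K_I$ and $s>\max_i\|a_i\|$ with $s\|\bar x-y\|<R$. The vector $e:=s(\bar x-y)$ then satisfies (2.4). This proves the claim.

The inequalities in (4.2) are strict, so it remains to realize them in $\ell_p^{L+1}$. Let $v_0,\dots,v_L$ be the unit vectors. For $\alpha>0$, the vectors

$$a_i:=\alpha v_0+v_i-\frac1L\sum_{j=1}^Lv_j,\qquad i\in I,$$

are linearly independent. By symmetry and convexity, $\mu_J$ is attained at the barycenter. Hence $\mu_J^p=\alpha^p+\Delta_{|J|}$ and $\mu=\alpha$. Thus (4.2) reads

$$\frac{\Delta_1}{R^p-1}<\alpha^p<\frac{\Delta_{k-1}}{\kappa^p-1}.$$

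Such an $\alpha$ exists by (4.1). Take for $E$ the span of the $a_i$. ∎

THEOREM 4.1. *Let $X$ be infinite dimensional, let $1<\kappa<R$, and put $h=h_X(R,\kappa)$ and $\theta=(R^2-1)/(\kappa^2-1)$.*

*(i) One has $h\ge\lceil\theta\rceil$, with equality if $X$ is a Hilbert space. In particular, (1.2) holds.*

*(ii) If $X^*$ has type $p>1$ with constant $T$, then $h\le\big\lceil(2TR/(\kappa-1))^{p/(p-1)}\big\rceil$.*

*(iii) If $p:=p(X^*)>1$, then $h\ge(R/\kappa)^{p/(p-1)}$. If $p(X^*)=1$, then $h=\infty$.*

*Consequently, $\mathcal N_X(m,R,\kappa)$ is bounded by a polynomial in $m$ if and only if $X^*$ has nontrivial type.*

*Proof.* We begin with the upper bounds, which hold in any dimension. Take an $R$-admissible family, normalized so that $\|a_i\|=1$. By (2.4), every $u^*\in\mathrm{co}\{a_i\}$ has $\|u^*\|>1/R$. Fix such a $u^*$, a point $x$ and an integer $k\geq1$, and put $D:=\max_{|J|\le k}d(x,K_J)$.

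Draw $\xi_1,\dots,\xi_k$ independently from the family, with expectation $u^*$, and let $\xi$ be their mean. By (2.5), $\langle\xi,x\rangle\le D\|\xi\|$. Therefore

$$\langle u^*,x\rangle\le D\,\mathbb E\|\xi\|.\tag{4.3}$$

If $k$ is the asserted upper bound in (i) or (ii), Lemma 4.1 gives $\mathbb E\|\xi\|\le\kappa\|u^*\|$. Then $d(x,K_I)\le\kappa D$ by (2.5), and so $h\le k$.

For the lower bounds, suppose that $h<\infty$, and let $p=2$ or $p=p(X^*)$. For fixed $j$, as $L\to\infty$, $\Delta_j$ tends to $j^{1-p}$ if $p>1$ and to $2$ if $p=1$. In both cases $\Delta_1/\Delta_h\to h^{p-1}$. There is no $(h+1)$-critical family, so by Lemma 4.2 inequality (4.1) fails for $k=h+1$ and every $L>h$. Hence

$$h^{p-1}\ge\frac{R^p-1}{\kappa^p-1}\ge\Big(\frac R\kappa\Big)^p>1.$$

This gives the lower bounds in (i) and (iii), and it is impossible when $p=1$. The assertions about $\mathcal N_X$ follow from Theorem 3.3. ∎

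*Remark 4.1.* With $k=1$, (4.3) shows that $h_X(R,\kappa)=1$ in every Banach space when $\kappa\ge R$. The duals of $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$ have no nontrivial type. In these spaces the number of points needed therefore jumps from order $m$ at $\kappa=R$ to superpolynomial at every $\kappa<R$.

For $X=\ell^q$ or $L^q[0,1]$ with $1<q<\infty$, the supremum $p(X^*)=\min\{2,q/(q-1)\}$ is attained. Thus, for a constant $C_q$,

$$(R/\kappa)^{\max\{2,q\}}\le h_X(R,\kappa)\le C_q(R/\kappa)^{\max\{2,q\}}\qquad(2\le\kappa<R).$$

We now turn to finite dimensions, where generalized extreme points always provide a test set.

THEOREM 4.2. *Let $X$ be Euclidean $\mathbb R^n$ with $n\ge2$, and let $1<\kappa<R$. Put*

$$L:=\lfloor n/2\rfloor,\qquad k:=\Big\lceil\frac{\theta L}{\theta+L-1}\Big\rceil.$$

*Then, for a constant $C_n$ and all $m\ge2L$,*

$$\binom Lk^{-1}\Big(\frac{\lfloor m/L\rfloor}2\Big)^k\le\mathcal N_X(m,R,\kappa)\le C_n\,m^{\min\{\lceil\theta\rceil,L\}}.$$

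*The two exponents differ by at most a factor $2$. Both equal $\lceil\theta\rceil$ when $n$ is sufficiently large in terms of $\theta$. Both equal $L$ when $\theta>(L-1)^2$, and in particular when $R\ge\kappa n$.*

*Proof.* If $L=1$, then $k=1$, and (3.5) applies to a single functional. If $L\ge2$, then $2\le k\le L$. For $p=2$ we have $\Delta_j=1/j-1/L$, so (4.1) is equivalent to $k-1<\theta L/(\theta+L-1)$, which is true. The space $E$ of Lemma 4.2 embeds isometrically in $X^*$, and (3.5) gives the lower bound.

The upper bound $m^{\lceil\theta\rceil}$ follows from Theorem 3.1 and the first part of the proof of Theorem 4.1. For the other upper bound, intersect $S$ with the orthogonal complement of its lineality space. The vertices of this intersection form a recession core of $S$ [18, Propositions 5.2 and 5.4]. One further inequality makes the intersection bounded while keeping these vertices. By McMullen's upper bound theorem [11], their number is $O(m^L)$. Now use (1.1).

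The remaining assertions concern the number $\theta L/(\theta+L-1)$. It is at least $\frac12\min\{\theta,L\}$, it increases to $\theta$ as $L\to\infty$, and it exceeds $L-1$ exactly when $\theta>(L-1)^2$. Finally, $\theta\ge(R/\kappa)^2$. ∎

Thus, without a restriction on the conditioning, no fixed loss $\kappa$ lowers the worst-case order of the extreme point criterion [18, Corollary 5.1]. For every $\kappa$, there is already a polyhedron in $\mathbb R^n$ with $2n$ inequalities whose $\kappa$-test sets all have at least $2^{\lfloor n/2\rfloor}$ points.

## 5. Linear inequality systems

Corollary 3.1 concerns equations that are accessible only through queries. We now suppose that all data are given. Consider the system (2.2) with rational coefficients in a Euclidean space of arbitrary finite dimension, with residual

$$\varphi(x)=\max_i\,(\langle a_i,x\rangle-\beta_i)_+.$$

For fixed $1<\kappa<R$, let $\mathrm P(R,\kappa)$ be the following problem. Given such a system with a nonempty $R$-conditioned solution set, find $t\geq0$, with $t^2$ rational, such that $t\le\tau\le\kappa t$.

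The Gap Exponential Time Hypothesis (Gap-ETH) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that, for some $c,\varepsilon>0$, no randomized algorithm running in time $O(2^{c\nu})$ distinguishes the satisfiable formulas from those in which every assignment violates more than a fraction $\varepsilon$ of the clauses.

We use the following theorem of Chalermsook et al. [5, Section 5.1]. Under Gap-ETH there are $\delta_0,j_0>0$ such that, for all fixed integers $q\ge j\ge j_0$, no algorithm running in time $O(\nu^{\delta_0j})$ distinguishes graphs on $\nu$ vertices with clique number at least $q$ from those with clique number less than $j$.

The enumeration in part (i) below follows Barman's use of Maurey's argument [3]. The appearance of the reciprocal clique number in part (ii) is modeled on the Motzkin–Straus theorem [13].

THEOREM 5.1. *(i) Problem $\mathrm P(R,\kappa)$ can be solved by means of at most $m^{\theta+1}$ linear programs of polynomial size.*

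*(ii) Assume Gap-ETH. There are constants $\delta,\theta_0>0$ such that, whenever $\theta\ge\theta_0$, no algorithm solves $\mathrm P(R,\kappa)$ in time $O(\ell^{\delta\theta})$, where $\ell$ is the input length.*

*Proof.* (i) Put $k:=\lfloor\theta\rfloor+1$, and fix $R'>R$ with $1+(R'^2-1)/k\le\kappa^2$. Compute rationals $s_i>0$ with $R/R'\le\|s_ia_i\|\le1$. For each $k$-tuple of indices, average the corresponding inequalities $\langle s_ia_i,x\rangle\le s_i\beta_i$. This gives an inequality $\langle\xi,x\rangle\le\beta$ that is valid on $S$.

By Farkas' lemma, the least $r\ge0$ such that $\langle\xi,\cdot\rangle-\beta\le r\varphi$ is

$$r(\xi,\beta)=\min\Big\{\sum_iy_i:\ y\ge0,\ \sum_iy_ia_i=\xi,\ \sum_iy_i\beta_i\le\beta\Big\}.$$

Let $t$ be the largest of the numbers $r(\xi,\beta)/\|\xi\|$ with $\xi\ne0$. Since $\langle\xi,\cdot\rangle-\beta\le\|\xi\|d_S$, we have $t\le\tau$.

Let $x\notin S$. By Lemma 2.3(i) and (2.5), there are $u\in S$ and $u^*\in\mathrm{co}\{s_ia_i:i\in I(u)\}$ such that $\|u^*\|d_S(x)=\langle u^*,x-u\rangle$. By (2.4), $\|u^*\|\ge1/R'$. Sample from these active functionals as in Lemma 4.1. Each resulting inequality has $\beta=\langle\xi,u\rangle$, so

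$$\|u^*\|d_S(x)=\mathbb E\langle\xi,x-u\rangle\le t\varphi(x)\,\mathbb E\|\xi\|\le\kappa t\|u^*\|\varphi(x).$$

Hence $\tau\le\kappa t$.

(ii) Fix a rational $\alpha>0$ with $(R^2-1)/2<\alpha^{-2}<R^2-1$, and let $H$ be a positive integer. Given a graph on $\{1,\dots,\nu\}$ with clique number $\omega$, put $a_i:=\alpha v_0+v_i\in\mathbb R^{\nu+1}$. Consider the system

$$\langle a_i,x\rangle\le0\quad(1\le i\le\nu),\qquad H\langle a_i+a_l,x\rangle\le-H\quad(i\ne l\text{ nonadjacent}).$$

It is consistent. Its solution set is $R$-conditioned, since (2.4) holds with $e=sv_0$ whenever $(1+\alpha^{-2})^{1/2}<s<R$. With $\psi(j):=(\alpha^2+1/j)^{-1/2}$, we claim that

$$\psi(\omega)\le\tau\le\psi(\omega)+\frac1{2H\alpha}.\tag{5.1}$$

For the first inequality, define $x$ by $x_0=0$, $x_i=1$ on a largest clique, and $x_i=-2$ elsewhere. Then $\varphi(x)=1$. The mean of the $a_i$ over the clique has norm $1/\psi(\omega)$, is nonpositive on $S$, and takes the value $1$ at $x$. Thus $d_S(x)\ge\psi(\omega)$.

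For the second, let $x\notin S$. By Lemma 2.3(i) and (2.5), $d_S(x)=\langle u^*,x-u\rangle$ for some $u\in S$ and some unit vector

$$u^*=\sum y_ia_i+H\sum y_{il}(a_i+a_l),$$

whose multipliers are nonnegative and supported on the constraints active at $u$. Therefore $d_S(x)\le(\sum y_i+\sum y_{il})\varphi(x)$. The indices with $\langle a_i,u\rangle=0$ form a clique, so at most $\omega$ of the $y_i$ are nonzero. All the vectors in these sums have nonnegative coordinates. Hence

$$1\ge\Big\|\sum y_ia_i\Big\|\ge\frac{\sum y_i}{\psi(\omega)}\qquad\text{and}\qquad1\ge2H\alpha\sum y_{il},$$

and (5.1) follows.

Now let $\theta\ge\theta_0:=\max\{6,3j_0\}$ and $j:=\lfloor\theta/2\rfloor$, so that $j\ge\theta/3\ge j_0$. The choice of $\alpha$ gives $\alpha^2+1/j>\kappa^2\alpha^2$. In other words, $\kappa\psi(j)<1/\alpha=\lim_{q\to\infty}\psi(q)$. We can therefore fix integers $q\ge j$ and $H$, independent of the graph, such that

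$$\kappa\Big(\psi(j)+\frac1{2H\alpha}\Big)<\psi(q).$$

By (5.1), a solution of $\mathrm P(R,\kappa)$ then distinguishes $\omega\ge q$ from $\omega<j$. The system has length $O(\nu^3)$ and can be written down in that time. With $\delta:=\delta_0/9$, an algorithm running in time $O(\ell^{\delta\theta})$ would thus make this distinction in time $O(\nu^3+\nu^{\delta_0j})$. We may take $j_0\ge3/\delta_0$, so this contradicts the quoted theorem. ∎
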